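# The Tail of the R-Type Weights and the Accuracy of Dynamic Weighting Estimates

Claude

*Autonomous unpublished manuscript*

The R-type move of dynamic weighting Monte Carlo keeps a sample correctly weighted, but it doubles the expected weight at every step. This article asks what the doubling does in equilibrium. We take a finite state space and control parameter 1, and allow the move to be mixed with Metropolis steps. We assume that the log-weight increments are nonarithmetic and that any random multiplier is mild enough to keep the weights away from 0. The stationary weight then satisfies $P(W>w)=w^{-1}\exp\{(1+o(1))(\log\log w)^2/(2\log 2)\}$. We give an asymptotic equivalent of this tail, explicit up to a periodic factor; it has the form that de Bruijn found for partitions into powers of 2. The weighted average of $n$ iterations has error of exact order $\log\log n/\log n$, with a Cauchy limit. We also find the asymptotic bias of stratified truncation. In contrast, the pure R-type move with a reversible proposal and no multiplier has divergent weights but obeys a central limit theorem at rate $n^{-1/2}$.

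KEY WORDS: Binary partitions; Cauchy limit; Dynamic weighting; Importance sampling; Pantograph equation; Renewal theory; Stratified truncation.

## 1. INTRODUCTION

Dynamic weighting (Wong and Liang 1997) lets a Markov chain violate the Metropolis rule and records the violation in an importance weight $W$. Its design principle, invariance with respect to importance weighting (IWIW), asks that a correctly weighted sample remain correctly weighted after a transition. Of the two basic moves, the Q-type satisfies the principle approximately and the R-type satisfies it exactly.

Liu, Liang, and Wong (2001), hereafter LLW, gave the first theory of the method. For the Q-type move they argued that the stationary tail $P(W>w)$ is asymptotic to a multiple of $1/w$. The R-type move was left with three loose ends. First, it preserves correct weighting only after the normalizing constant has been doubled. Second, its log-weight was predicted to have an exponential tail with some rate at most 1, but in simulation the rate kept changing and crept toward 1 in the extreme quantiles. Third, its weights diverge when the proposal is reversible, and LLW introduced a random multiplier to prevent this. Liang (2002) later kept the weights in check by population control, which changes the algorithm. We know of no tail theorem or rate of convergence for the R-type chain itself.

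We ask what becomes of the factor 2 in equilibrium. When the weight $w$ is large, a rejection has probability of order $1/w$ and roughly squares the weight. Rejections are therefore rare, yet they carry as much expected weight as acceptances. On the weighted scale, each step moves one copy of the mass along a random walk and deposits a second copy at twice the log-weight. As a result, the mean of the weight truncated at $e^u$ approximately solves

$$N'(u)=cN(u/2).$$

This pantograph equation is the continuous form of the recursion that counts partitions of an integer into powers of 2 (Mahler 1940; de Bruijn 1948). We prove that, under the assumptions of Section 2.2, it governs the tail. The tail index is exactly 1, with a correction that outgrows every power of $\log w$. The weighted estimate is consistent, with error of order $\log\log n/\log n$. Finally, the divergent weights of the pure reversible scheme turn out to be harmless: that scheme converges at rate $n^{-1/2}$, and the multiplier destroys this rate.

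The closest probabilistic results concern the affine recursion $W'=aW+b$ with random coefficients, which is what remains when rejections are deleted. If $Ea=1$ and $b$ is integrable, then under mild conditions its tail is asymptotic to a multiple of $1/w$ (Kesten 1973; Goldie 1991). Damek and Kołodziejek (2020) showed that if $b$ has tail $l(w)/w$, with $l$ slowly varying and $Eb=\infty$, then the constant is replaced by a multiple of $\int^w l(v)\,dv/v$. In our chain the part of $b$ is played by the square of the weight itself, so their single integration becomes an equation for the unknown tail. Those theorems do not apply here, because the R-type update is not Lipschitz in $w$ and its branch probabilities depend on $w$. We do borrow Goldie's renewal method. We also borrow the use of a perpetuity's characteristic function as an approximate eigenfunction (Guivarc'h and Le Page 2008; Mirek 2011).

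Section 2 defines the scheme and lists the assumptions, and Section 3 proves stability. Section 4 turns IWIW into a balance equation, from which Section 5 derives the tail (Theorem 1). Section 6 treats stratified truncation and proves the Cauchy limit (Theorem 2). Section 7 treats reversible proposals without a multiplier (Theorem 3), and Section 8 closes with a discussion.

## 2. THE R-TYPE SCHEME

### 2.1 Definitions

Let $\pi$ be the target distribution on $\mathcal X$, let $T$ be the proposal matrix, and let $r(x,z)=\pi(z)T(z,x)/\{\pi(x)T(x,z)\}$. Let $V$ be a positive random variable with mean 1, drawn afresh at each step.

*R-Type Move.* From $(x,w)$, draw $z\sim T(x,\cdot)$ and $U\sim\text{unif}(0,1)$. Put $\rho=wr(x,z)$ and $p=\rho/(1+\rho)$, and move to

$$
\begin{cases}(z,\;V(1+\rho)) & \text{if } U\le p,\\ (x,\;Vw(1+\rho)) & \text{otherwise.}\end{cases}\tag{1}
$$

The choice $V\equiv1$ gives the basic move with control parameter $\theta=1$. The choice $V\sim\text{unif}(1-\delta,1+\delta)$ gives the modification of LLW.

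Each step of the chain $(X_t,W_t)$ is an R-type move with probability $\alpha\in(0,1]$. Otherwise it is an M-type move: the weight is kept and the state moves by a matrix $M$ with $\pi M=\pi$. We write $P$ for the resulting kernel, $y=\log w$, and $\omega_t=(X_t,\log W_t)$. For a real function $f$, put $\mu=E_\pi f$ and $\bar f=f-\mu$. The weighted estimate of $\mu$ is

$$\hat\mu_n=\sum_{t<n}W_tf(X_t)\Big/\sum_{t<n}W_t .$$

*The Free Walk.* Deleting the rejections and the added 1 from (1) gives a Markov random walk $(X_k,S_k)$ with $S_0=0$. With probability $\alpha$ its state moves by $T$ and its increment is $\xi=\log\{Vr(x,z)\}$. Otherwise its state moves by $M$ and $\xi=0$. The symbols $P_x$ and $E_x$ always refer to this walk started at $x$. We write $\xi=S_1$, and $\tau$ for the first return time to $x$.

### 2.2 Notations and Assumptions

Sections 3–6 use all three of the following assumptions. Section 7 uses only the first.

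a. $\mathcal X$ is finite, $\pi>0$, $T$ is irreducible and aperiodic, and $T(x,z)>0$ exactly when $T(z,x)>0$.

b. $V$ is bounded and $V\ge v_0>0$. There is a $w_0\in(0,v_0]$ with $v_0(1+w_0r_0)\ge1$, where $r_0$ is the smallest Metropolis ratio. The chain starts at a fixed point with $W_0\ge w_0$.

c. For every $x$, the law of $S_\tau$ under $P_x$ is not concentrated on any lattice $d\mathbb Z$.

Assumption a is that of LLW. Assumption b ensures that rejections never decrease the weight, so $W_t\ge w_0$ for all $t$. It holds for $V\equiv1$ with any starting weight, and for the uniform multiplier when $\delta\le(1-\delta)^2r_0$ and $W_0\ge1-\delta$. Assumption c holds whenever $V$ has a density. If $V\equiv1$ and $\alpha=1$, it says that the log-ratios of backward to forward probabilities of closed paths lie in no lattice; in particular, $T$ is then nonreversible.

Let $K_\eta(x,z)=E_x(e^{\eta\xi};X_1=z)$. Then

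$$K_1(x,z)=\alpha\,\pi(z)T(z,x)/\pi(x)+(1-\alpha)M(x,z),$$

so $\pi K_1=\pi$. We use the following notations:

- $h$, the positive vector with $K_1h=h$ and $\sum_x\pi(x)h(x)=1$;
- $g=\pi h$, and $g(\varphi)=\sum_xg(x)\varphi(x)$;
- $J=e^{\xi}h(X_1)/h(X_0)$, so that $E_xJ=1$;
- $P^*$ and $E^*$, referring to the *tilted walk*, each of whose steps is reweighted by $J$;
- $T_*(x,z)=K_1(x,z)h(z)/h(x)$, the transition matrix of the tilted state, which has stationary law $g$;
- $\sigma=E^*_g\xi$ and $c=\alpha/\sigma$;
- $\chi(y)=\min(1,e^{-y})$ and $\varphi_u(x,y)=\varphi(x,y-u)$;
- $\|\varphi\|=\sup|\varphi|+\mathrm{Lip}\,\varphi$, where the Lipschitz constant is taken in $y$.

Constants $C<\infty$ and $\beta<1$ may change from line to line. When $\alpha=1$, $g$ is the invariant law of $T$, $T_*$ is the reversal of $T$, and

$$\sigma=\sum_{x,z}g(x)T(x,z)\log\frac{T(x,z)}{T(z,x)}+E(V\log V).$$

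**Lemma 1.** We have $\sigma>0$, and $K_\eta$ has Perron root less than 1 for $0<\eta<1$.

*Proof.* If $J=1$ almost surely from every state, then $S_\tau=0$, contrary to assumption c. Jensen's inequality therefore gives $\sigma=\sum_xg(x)E_x(J\log J)>0$. It also gives $K_\eta h^\eta\le h^\eta$, with strict inequality at some state. Multiplying by the positive left Perron vector of $K_\eta$ proves the second claim. ∎

*Remark 1.* Some condition like assumption b is needed. Let $\alpha=1$ and let $V$ be nondegenerate, so that $E\log V<0$. For some $C$ and $\epsilon>0$, the event that $V_1\cdots V_t\le Ce^{-\epsilon t}$ for all $t\ge0$ has positive probability. On this event, if $W_0$ is small enough, induction gives $W_t\le2CW_0e^{-\epsilon t}$ for as long as every proposal is rejected. The acceptance probabilities are then summable, so with positive probability the state never moves.

## 3. STABILITY OF THE R-TYPE PROCESS

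LLW sketched a stability argument that relies on a density for $V$. We need a rate, and we want to include $V\equiv1$, so we argue by contraction.

We use the weak Harris theorem of Hairer, Mattingly, and Scheutzow (2011), in the form given by Hairer, Stuart, and Vollmer (2014, prop. 2.6). Let $Q$ be a Markov kernel on a Polish space, and let $L\ge0$ be continuous with $Q^tL\le\beta^tL+C_0$ for all $t$. Let $d\in[0,1]$ be symmetric, lower semicontinuous, and zero exactly on the diagonal. Suppose that one step from $\omega$ and $\omega'$ can be coupled so that

(i) $Ed\le\beta\, d(\omega,\omega')$ whenever $d(\omega,\omega')<1$, and

(ii) $Ed\le\beta$ whenever $L(\omega),L(\omega')\le4C_0$.

Then $Q$ has at most one invariant law, and some power of $Q$ halves the Wasserstein distance associated with $[d(\omega,\omega')\{1+L(\omega)+L(\omega')\}]^{1/2}$.

**Proposition 1.** Under assumptions a–c, the chain has a unique stationary law $\Lambda$ on $\{w\ge w_0\}$. Both $E_\Lambda W^{3/4}$ and $\sup_tEW_t^{3/4}$ are finite, and

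$$|P^t\varphi(x,y)-\Lambda\varphi|\le C\beta^te^{3y/4}\|\varphi\|.\tag{2}$$

*Proof.* Let $D$ be the derivative of the new log-weight with respect to the old one, along the branch taken. It equals 1 for an M-type move, $p$ for an acceptance, and $1+p$ for a rejection. Because $p\cdot p+(1-p)(1+p)=1$, we have $ED=1$. Hence $ED^{1/2}<1$, uniformly on compact sets.

Let $L=w^{3/4}\ell(x)$, where $\ell$ is the right Perron vector of $K_{3/4}$. By Lemma 1 and the inequality $(1+\rho)^{3/4}\le1+\rho^{3/4}$, steps other than rejections contribute at most $\beta L+C$ to $PL$. Rejections contribute $O(w^{1/2})$. After increasing $\beta$, we obtain

$$PL\le\beta L+C,\qquad E\{D^{1/2}L(\omega_1)\}\le\beta L(\omega_0)+C.\tag{3}$$

The first bound and the Feller property give a stationary law and the moment bounds.

Put $H=1+\epsilon_1L$. On the set where $C\le(1-\beta)L/2$, (3) gives $E\{D^{1/2}H(\omega_1)\}\le1+\epsilon_1(1+\beta)L/2$. The complement of that set is bounded, so $ED^{1/2}$ is bounded away from 1 there. Thus for small $\epsilon_1$ there is a $\beta_1<1$ such that $E\{D^{1/2}H(\omega_1)\}\le\beta_1H(\omega_0)$ everywhere.

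Choose $\epsilon$ with $\beta_1+\epsilon^2<1$. Let $d=1$ when the states differ, and let

$$d\{(x,y),(x,y')\}=\min\{1,\ \epsilon^{-1}|y-y'|^{1/2}H(x,y\vee y')\}.$$

Suppose that $d<1$, and drive both copies with the same random numbers. If they take the same branch, their order is preserved. Because $p$ increases with $y$, the gap is then multiplied by at most the value of $D$ for the upper copy. They take different branches with probability at most $|y-y'|\le\epsilon^2d$. So the expected value of $d$ is multiplied by at most $\beta_1+\epsilon^2$. Since $d\le1$, this coupling never increases $Ed$, and (i) holds for every power of $P$.

For (ii), start both copies in a compact set. Every proposal is accepted with probability at least $p_0=w_0r_0/(1+w_0r_0)$. By aperiodicity, after a fixed number of independent steps the copies are at the same state with probability bounded below, and their weights are bounded. Run $t$ more steps with common random numbers, and condition on the event, of probability $p_0^t$, that every $U$ is below $p_0$. Both weights then follow the same affine recursion, so their difference is multiplied by $e^{S_t}$. Their $3/4$ moments stay bounded as in (3), and $E_xe^{3S_t/4}\to0$. For a large fixed $t$, therefore, $d\le1/2$ with conditional probability at least $1/2$. This proves (ii) for a power of $P$.

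Finally, $|\varphi(\omega)-\varphi(\omega')|\le2\|\varphi\|d(\omega,\omega')$, so the weak Harris theorem gives uniqueness and (2). ∎

## 4. A BALANCE EQUATION FOR THE WEIGHTS

### 4.1 The Weighted Stationary Measure

Let $\nu$ be the measure with density $h(x)e^y$ with respect to $\Lambda$. Define two Markov kernels by

$$A\varphi(x,y)=E_x^*\varphi(X_1,y+\xi),$$

$$B\varphi(x,y)=\sum_zT(x,z)\,E\big[V\varphi\big(x,\ y+\log V+\log\{1+e^yr(x,z)\}\big)\big].$$

The kernel $A$ is a step of the tilted walk. On $\{w\ge w_0\}$, the kernel $B$ keeps the state and sends $y$ to $2y+O(1)$.

**Lemma 2.** If $\varphi$ is Lipschitz on $\mathcal X\times\mathbb R$ and is $O(e^{-y/2})$ as $y\to\infty$, then

$$|\nu(\varphi-A\varphi)-\alpha\,\nu(B\varphi)|\le C\,\mathrm{Lip}\,\varphi.\tag{4}$$

*Proof.* In (1), the product of the branch probability and the new weight is $Vwr(x,z)$ for an acceptance and $Vw$ for a rejection. Hence

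$$P(he^y\varphi)=he^y(A'\varphi+\alpha B\varphi),$$

where $A'$ differs from $A$ only by an extra shift $\log(1+1/\rho)\le e^{-y}/r_0$ on R-type steps. Integrate against $\Lambda$; all terms are integrable by Proposition 1. Replacing $A'$ by $A$ costs at most $r_0^{-1}E_\Lambda h(X)\,\mathrm{Lip}\,\varphi$. ∎

### 4.2 The Poisson Equation of the Tilted Walk

The tilted walk has bounded increments and drift $\sigma>0$, and it is nonarithmetic. We use two standard facts. They follow from the renewal theorem on the line (Feller 1971, sec. XI.9), applied at the successive visits to each state; see also Kesten (1974).

First, the expected number of visits of $S_k$ to a unit interval is bounded uniformly in the interval and the starting state. Second, if $q$ is continuous and $O(e^{-|y|/2})$, then

$$\sum_{k\ge0}A^kq(x,y)\longrightarrow\frac1\sigma\int g\{q(\cdot,v)\}\,dv\qquad(y\to-\infty).\tag{5}$$

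In addition, $e^{-S_k}/h(X_k)$ is a $P^*$-martingale, so $P_x^*(\inf_kS_k\le-a)\le Ce^{-a}$. With the first fact, this gives

$$\sum_kP_x^*(j\le S_k\le j+1)\le C\min(1,e^j).\tag{6}$$

**Lemma 3.** Let $q$ be a continuous, possibly complex, function with $q(x,y)=q_-(x)\chi(y)+O(e^{-|y|/2})$. Then $\psi-A\psi=q$ has exactly one solution satisfying $|\psi|\le Ce^{-y/2}$ on the whole line. As $y\to-\infty$,

$$\psi(x,y)=-g(q_-)\,y/\sigma+\psi_-(x)+o(1)\tag{7}$$

for some $\psi_-$. If $g(q_-)=0$, then $|\psi|\le C\chi(y/2)$ and

$$\sigma g(\psi_-)=\int g\{q(\cdot,y)\}\,dy-E_g^*\{\xi F(X_1)\},\qquad F=\sum_{k\ge0}T_*^kq_-.\tag{8}$$

If $q$ is Lipschitz with $\partial_yq=O(e^{-|y|/2})$, then $\psi$ is Lipschitz.

*Proof.* Let $F$ solve $F(x)-T_*F(x)=q_-(x)-g(q_-)E^*_x\xi/\sigma$ with $g(F)=0$. This is possible because the right side has $g$-mean 0. Put

$$\psi^0(x,y)=\{F(x)-g(q_-)y/\sigma\}\chi(y).$$

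For all sufficiently negative $y$ we have $\psi^0-A\psi^0=q_-$. Hence $q^1=q-(\psi^0-A\psi^0)$ is continuous and $O(e^{-|y|/2})$. By (6), $\sum_kA^k|q^1|\le C\chi(y/2)$. Thus $\psi=\psi^0+\sum_kA^kq^1$ is a solution with the stated bounds, and (5) gives (7). The same estimate, applied to difference quotients of $q^1$, gives the Lipschitz property.

If $g(q_-)=0$, then $\sigma g(\psi_-)=\int g(q^1)\,dy$. For large $a$, stationarity of $g$ gives

$$\int_{-a}^\infty g(\psi^0-A\psi^0)\,dy=E_g^*\int_{-a}^{-a+\xi}\psi^0(X_1,y)\,dy=E_g^*\{\xi F(X_1)\},$$

which proves (8).

The difference of two solutions is fixed by $A^k$. It is therefore at most $Ce^{-y/2}E_x^*e^{-S_k/2}\le Ce^{-y/2}E_xe^{S_k/2}$, which tends to 0 by Lemma 1. ∎

## 5. TAIL BEHAVIOR OF THE R-TYPE WEIGHTS

### 5.1 The Truncated Mean

Define

$$N_x(u)=E_\Lambda\{h(X)\min(W,e^u);X=x\},\qquad N(u)=\sum_xN_x(u)=\nu(\chi_u),$$

$$m(u)=cN(u/2),\qquad G(u)=\int_0^um(v)\,dv.$$

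The right derivative of $N$ is $N'(u)=e^uE_\Lambda\{h(X);W>e^u\}$.

**Lemma 4.** For $u\ge0$ we have $N'(u)\le CN(u/2)$. As $u\to\infty$,

$$N(u/2)/N(u)=O(u^{-1/2}),\qquad N_x(u)=g(x)G(u)\{1+O(u^{-1/2})\}.$$

*Proof.* Take $q=e^{-|y|}$ in Lemma 3. Then $|\psi|\le C\chi(y/2)$, so $|B\psi_u|\le C\chi(y-u/2)$. Applying (4) to $\psi_u$ gives

$$N'(u)\le\nu(q_u)\le CN(u/2)+C.$$

The last constant can be absorbed because $N(u/2)\ge N(0)>0$.

Next take $q(z,y)=I(z=x)\chi(y)$. Now $\psi=g(x)(-y)_+/\sigma+O\{\chi(y/2)\}$, and so

$$B\psi_u=g(x)(u-2y)_+/\sigma+O\{\chi(y-u/2)\}.$$

For $y\ge\log w_0$, direct integration shows that $(u-2y)_+=\int_0^u\chi(y-v/2)\,dv+O\{\chi(y-u/2)\}$. Hence (4) gives

$$N_x(u)=g(x)G(u)+O\{N(u/2)\}.\tag{9}$$

In particular $G\le CN$. Both remaining claims follow once we show that $N(u/2)\le Cu^{-1/2}G(u)$.

By monotonicity, $G(u)\ge2caN(u/2-a)$ for $0\le a\le u/2$. If $N(u/4)\ge u^{-1/2}N(u/2)$, take $a=u/4$. Otherwise, on $[0,u/2]$ we have $N'\le CN(u/4)\le Cu^{-1/2}N(u/2)$. In that case take $a=u^{1/2}/(2C)$, for which $N(u/2-a)\ge N(u/2)/2$. Either choice gives the required bound. ∎

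### 5.2 The Pantograph Equation

By Lemma 4,

$$G'(u)=cG(u/2)\{1+O(u^{-1/2})\}.\tag{10}$$

Without the error term, the asymptotics of this equation are classical (Mahler 1940; de Bruijn 1953; Kato and McLeod 1971). We give a short proof that allows for the error. Let $\kappa=\kappa(u)>0$ be defined by

$$\kappa\,2^\kappa=cu .$$

**Lemma 5.** There is a positive continuous function $\Theta_0$ of period 1 such that

$$G(u)\sim\Theta_0(\kappa)\,\kappa^{-1/2}e^\kappa\,2^{\kappa(\kappa+1)/2}.\tag{11}$$

Moreover, $G(u/2)/G(u)\sim2^{-\kappa}$.

*Proof.* For large $a$, let $G_a$ agree with $G$ on $[a/2,a]$ and solve $G_a'(u)=cG_a(u/2)$ for $u>a$. Suppose that $b_1\le G/G_a\le b_2$ up to $2^ja$. Integrating (10) shows that $b_1(1-\epsilon_j)\le G/G_a\le b_2(1+\epsilon_j)$ up to $2^{j+1}a$, where $\epsilon_j=C(2^ja)^{-1/2}$. Hence

$$|\log(G/G_a)|\le Ca^{-1/2}\quad\text{on }[a,\infty).\tag{12}$$

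For $b>0$, put

$$\Gamma_b(u)=I(u\ge b)+\sum_{k\ge1}\frac{c^k\,2^{-k(k-1)/2}}{k!}\,(u-2^kb)_+^k .$$

Termwise integration shows that $\Gamma_b(u)=I(u\ge b)+c\int_0^u\Gamma_b(v/2)\,dv$. Therefore

$$G_a(u)=G(a/2)\,\Gamma_{a/2}(u)+\int_{a/2}^a\Gamma_b(u)\,G'(b)\,db.\tag{13}$$

With $k=\kappa+j$, the $k$th term of $\Gamma_b(u)$ equals

$$2^{\kappa(\kappa+1)/2}\;2^{-j(j-1)/2}\;\frac{\kappa^k}{k!}\Big(1-\frac{cb\,2^j}{\kappa}\Big)_+^k .$$

By Stirling's formula, $\kappa^{1/2}e^{-\kappa}\kappa^k/k!$ is bounded uniformly in $k$. It tends to an absolute constant $c_1>0$, uniformly for bounded $j$. The factor $2^{-j(j-1)/2}$ controls the remaining terms, so

$$\frac{\Gamma_b(u)}{\kappa^{-1/2}e^\kappa2^{\kappa(\kappa+1)/2}}=c_1\sum_{j\in\mathbb Z-\kappa}2^{-j(j-1)/2}e^{-cb2^j}+o(1),$$

uniformly for $b\in[a/2,a]$. The sum is a positive continuous function of $\kappa$ with period 1.

By (13), $G_a$ satisfies (11) with some such function $\Theta_a$ in place of $\Theta_0$. By (12), $|\log\Theta_a-\log\Theta_{a'}|\le C(a^{-1/2}+a'^{-1/2})$. So $\log\Theta_a$ converges uniformly as $a\to\infty$, and (12) gives (11).

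Finally, $\kappa(u/2)=\kappa-1+1/(\kappa\log2)+O(\kappa^{-2})$. Substituting this into (11) gives the last claim. ∎

Lemmas 4 and 5 yield

$$\frac{m(u)}{N(u)}\sim\frac\kappa u\sim\frac{\log_2u}{u},\qquad\log m(u)\sim\frac{(\log u)^2}{2\log2}.\tag{14}$$

Because $N'/N=O(u^{-1/2})$, we also have

$$N(u+v)\sim N(u)\quad\text{and}\quad m(u+v)\sim m(u)\qquad\text{when }v=o(u^{1/2}).\tag{15}$$

### 5.3 The Tail

**Theorem 1.** Under assumptions a–c, there is a positive continuous function $\Theta$ of period 1 such that, for every $x$, as $w\to\infty$,

$$P_\Lambda(W>w,\,X=x)\sim\pi(x)\,\frac{m(\log w)}{w}\sim\frac{\pi(x)}{w}\,\Theta(\kappa)\,\kappa^{-1/2}e^\kappa\,2^{\kappa(\kappa-1)/2},$$

where $\kappa2^\kappa=(\alpha/\sigma)\log w$. In particular,

$$\log\{wP_\Lambda(W>w)\}\sim\frac{(\log\log w)^2}{2\log2}.$$

*Proof.* Suppose that $|\psi|\le C\chi(y/2)$ and that $\psi(x,y)\to\psi_-(x)$ as $y\to-\infty$. For every $\epsilon>0$ there is an $a$ such that, for all $u$ and all $y\ge\log w_0$,

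$$|B\psi_u(x,y)-\psi_-(x)\chi(y-u/2)|\le\epsilon\chi(y-u/2)+Ce^{u/2-y}I(y>u/2-a).\tag{16}$$

The last term has $\nu$-integral $Ce^aN'(u/2-a)$, which is $o\{N(u/2)\}$. Since $N_x\sim g(x)N$, it follows that $\nu(B\psi_u)=\{g(\psi_-)+o(1)\}N(u/2)$.

Now let $q$ satisfy all the conditions of Lemma 3, including $g(q_-)=0$ and the Lipschitz condition. Because $m(u)\to\infty$, (4) gives

$$\nu(q_u)/m(u)\longrightarrow\sigma g(\psi_-),\tag{17}$$

and the limit is given by (8).

The function $q(z,y)=I(z=x,\,y>0)e^{-y}$ can be enclosed between two such functions that have $q_-=0$ and arbitrarily close integrals. Hence

$$h(x)e^uP_\Lambda(W>e^u,X=x)=\nu(q_u)\sim g(x)m(u).$$

As $g/h=\pi$, this is the first equivalence. The second follows from $m(u)\sim c2^{-\kappa}G(u)$ and (11), with $\Theta=c\Theta_0$. ∎

*Remark 2.* The apparent exponential rate of the log-weight at level $u$ is

$$-u^{-1}\log P_\Lambda(\log W>u)=1-\{1+o(1)\}\frac{(\log u)^2}{2u\log 2}.$$

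It approaches 1 slowly from below, in agreement with the simulation in section 7.1 of LLW. The leading correction does not depend on $\pi$, $T$, $V$, $M$, or $\alpha$.

## 6. LIMIT THEOREMS FOR THE WEIGHTED ESTIMATES

Throughout this section,

$$F=\sum_{k\ge0}T_*^k(\bar f/h),\qquad\gamma_0=E_g^*\{\xi F(X_1)\}.$$

The series converges because $g(\bar f/h)=0$.

### 6.1 Stratified Truncation

Wong and Liang (1997) and LLW recommend trimming the largest weights within each stratum; LLW analyzed this for the Q-type move only. Take the states as strata. Let $b_x$ be the $(1-\epsilon)$-quantile of $W$ given $X=x$ under $\Lambda$. The population value of the truncated estimate is

$$\mu_\epsilon=E_\Lambda\{(W\wedge b_X)f(X)\}\big/E_\Lambda(W\wedge b_X).$$

**Corollary 1.** Under assumptions a–c, as $\epsilon\to0$,

$$\frac{\log(1/\epsilon)}{\log_2\log(1/\epsilon)}\,(\mu_\epsilon-\mu)\longrightarrow\sum_x\pi(x)\bar f(x)\log\frac{\pi(x)}{P_\Lambda(X=x)}-\gamma_0 .$$

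*Proof.* Put $a(x)=\pi(x)/P_\Lambda(X=x)$. Choose $u\ge0$ with $e^{-u}m(u)=\epsilon$, so that $u\sim\log(1/\epsilon)$. By Theorem 1 and (15), $b_x\sim a(x)e^u$. Replacing $b_x$ by $a(x)e^u$ changes each truncated mean by $o\{m(u)\}$.

After this replacement, the numerator of $\mu_\epsilon-\mu$ is $\nu(q_u)$, where $q(x,y)=\bar f(x)\chi\{y-\log a(x)\}/h(x)$. Here $q_-=\bar f/h$ and $\int g(q)\,dy=\sum_x\pi(x)\bar f(x)\log a(x)$. By Lemma 4 and (15), the denominator is asymptotic to $N(u)\sum_xg(x)/h(x)=N(u)$. Now apply (17), (8), and (14). ∎

### 6.2 The Contribution of One Rejection

After a rejection produces a very large weight, the subsequent contribution to $\sum W_t\bar f(X_t)$ is roughly that weight times a copy of the perpetuity

$$R=\sum_{k\ge0}e^{S_k}\bar f(X_k)$$

of the free walk. By Lemma 1, $E_x|R|^{1/2}<\infty$. Put $\Phi(x,a)=E_xe^{iaR}$ and

$$\gamma=\int_0^\infty\sum_x\pi(x)\{e^{-ia\bar f(x)}-1\}\Phi(x,a)\,\frac{da}{a^2}+i\gamma_0 .\tag{18}$$

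We use theorem 4.1 of Goldie (1991) with exponent 1. Suppose that $M_0>0$, $EM_0=1$, $E(M_0\log^+M_0)<\infty$, $E|Q_0|<\infty$, and $\log M_0$ is nonarithmetic. Then the equation $R\stackrel{\mathcal L}{=}Q_0+M_0R$, with $R$ independent of $(Q_0,M_0)$, has a unique solution in law. For this solution $vP(|R|>v)$ converges as $v\to\infty$. The limit is positive unless $Q_0=(1-M_0)c_0$ almost surely for some constant $c_0$.

**Lemma 6.** The function $\psi(x,y)=\{1-\Phi(x,e^y)\}/\{e^yh(x)\}$ is bounded by $C\chi(y)$. It has a limit $\psi_-(x)$ as $y\to-\infty$, and $\sigma g(\psi_-)=\gamma$. If $|a-a'|\le\epsilon\le1/2$, then

$$|\Phi(x,a)-\Phi(x,a')|\le C\epsilon\log(1/\epsilon).\tag{19}$$

If $f$ is not constant, then $\mathrm{Re}\,\gamma>0$.

*Proof.* Conditioning on the first step gives

$$\Phi(x,a)=e^{ia\bar f(x)}E_x\Phi(X_1,ae^\xi).\tag{20}$$

With $a=e^y$, this says that $\psi-A\psi=q$, where

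$$q(x,y)=\{e^{-ia\bar f(x)}-1\}\Phi(x,a)/\{ah(x)\}.$$

Since $|1-\Phi(x,a)|\le Ca^{1/2}$, we have $|\psi|\le Ce^{-y/2}$, and $q$ meets the first condition of Lemma 3 with $q_-=-i\bar f/h$. That lemma, together with $|\Phi|\le1$, gives the bound, the limit, and the value (18).

The standard inequality

$$P_x(|R|>2/a)\le\frac2a\int_0^a\mathrm{Re}\{1-\Phi(x,v)\}\,dv\tag{21}$$

now gives $P_x(|R|>v)\le C/v$. Hence $E_x\min(2,\epsilon|R|)\le C\epsilon\log(1/\epsilon)$, which proves (19).

Suppose that $f$ is not constant and $\mathrm{Re}\,\gamma=0$. Since $\mathrm{Re}\,\psi_-\ge0$, it vanishes identically, and (21) gives $P_x(|R|>v)=o(1/v)$. Apply Goldie's theorem with $M_0=e^{S_\tau}$ and $Q_0=\sum_{k<\tau}e^{S_k}\bar f(X_k)$. Its hypotheses follow from assumption c and a change of measure:

$$E_xM_0=P^*_x(\tau<\infty)=1,\qquad E_x(M_0|\log M_0|)=E_x^*|S_\tau|<\infty,\qquad E_x|Q_0|\le CE_x^*\tau<\infty.$$

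So under each $P_x$, $R$ is almost surely a constant $R_0(x)$. With $R_1=R_0-\bar f$, we obtain $R_1(X_0)=e^\xi R_0(X_1)$ almost surely.

If $R_0(z)=0$ for some $z$, then $R_1$ vanishes at the $T$-neighbors of $z$, and $R_0$ vanishes at their neighbors. As $T^2$ is irreducible, $R_0=R_1=0$. Then $\bar f=0$, a contradiction.

Otherwise $V\equiv1$. Because $r(x,z)r(z,x)=1$, the values of $R_1/R_0$ at two neighbors have product 1. Irreducibility of $T^2$ makes $R_1/R_0$ a constant of modulus 1. Then $e^\xi=|R_0(X_0)/R_0(X_1)|$ and $S_\tau=0$, contrary to assumption c. ∎

### 6.3 The Cauchy Limit

**Theorem 2.** Suppose that assumptions a–c hold and that $f$ is not constant. Then

$$\frac{\log n}{\log_2\log n}\,(\hat\mu_n-\mu)$$

converges in distribution to the Cauchy law with location $-\mathrm{Im}\,\gamma$ and scale $\mathrm{Re}\,\gamma>0$.

*Proof.* Put $b_n=n\,m(\log n)$ and $\Sigma_t=\sum_{j<t}W_j\bar f(X_j)$. By (14), it suffices to show that for each $s>0$,

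$$Ee^{is\Sigma_n/b_n}\to e^{-\gamma s},\qquad\text{and}\qquad\frac{\sum_{t<n}W_t}{nN(\log n)}\to1\ \text{ in probability.}\tag{22}$$

Let $k=O(\log n)$ be an integer with $\beta^k\le n^{-2}$, where $\beta$ is the rate in (2).

*Step 1: An approximate eigenfunction.* Put $\lambda=s/b_n$ and $u=\log(1/\lambda)$. By (14) and (15), $u=\log n+O\{(\log\log n)^2\}$, and

$$n\lambda m(u)\to s,\qquad n\lambda u\to0.\tag{23}$$

Let $\Psi(x,w)=\Phi(x,\lambda w)$ and $\Delta(x,w)=P\Psi(x,w)-E_x\Psi(X_1,we^\xi)$. By (20),

$$E\{e^{i\lambda\Sigma_{t+1}}\Psi(\omega_{t+1})\}-E\{e^{i\lambda\Sigma_t}\Psi(\omega_t)\}=E\{e^{i\lambda\Sigma_{t+1}}\Delta(\omega_t)\}.\tag{24}$$

By (1), $\Delta/\alpha$ is the expectation, over $z$ and $V$, of

$$
\begin{aligned}
&p\,\{\Phi(z,\lambda V(1+\rho))-\Phi(z,\lambda V\rho)\}+(1-p)\{1-\Phi(z,\lambda V\rho)\}\\
&\qquad-(1-p)\{1-\Phi(x,\lambda Vw(1+\rho))\}.
\end{aligned}
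$$

The first term is $O(\lambda u)$ by (19). The second is $O(\lambda)$ because $|1-\Phi(z,a)|\le Ca$. The third is expressed exactly through $B$ and the function $\psi$ of Lemma 6. Thus, uniformly in $(x,w)$,

$$\Delta(x,w)=-\alpha\lambda wh(x)\,B\psi_u(x,y)+O(\lambda u).$$

*Step 2: Simplifying the defect.* Let

$$\Delta_0(x,w)=-\alpha\lambda h(x)\psi_-(x)\min(w,\lambda^{-1/2}).$$

Then $\|\Delta_0\|=O(\lambda^{1/2})$. By Lemma 4 and (23), $n\Lambda\Delta_0\to-s\sigma g(\psi_-)=-\gamma s$. By (16),

$$|\Delta-\Delta_0|\le C\epsilon\lambda\min(w,\lambda^{-1/2})+C\lambda^{1/2}I(y>u/2-a)+C\lambda u .$$

Bound the indicator by a function of norm at most 2 that vanishes for $y\le u/2-a-1$. Then (2) and Lemma 4 give

$$\sum_{t<n}E|\Delta-\Delta_0|(\omega_t)\le n\lambda\{C\epsilon\, m(u)+o(m(u))+Cu\}+O(\lambda^{1/2}).$$

Since $\epsilon$ is arbitrary, (23) shows that the left side tends to 0.

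*Step 3: The numerator.* Let $a_t=Ee^{i\lambda\Sigma_t}$. Proposition 1 gives $E\min(1,\lambda W_t)\le C\lambda^{3/4}$ for all $t$. Consequently $E|1-\Psi(\omega_t)|\le C\lambda^{3/4}$, and

$$E|e^{i\lambda\Sigma_j}-e^{i\lambda\Sigma_{t-k}}|\le Ck\lambda^{3/4}\qquad(0\le t-k\le j\le t+1).$$

For $t\ge k$, replace $\Sigma_{t+1}$ by $\Sigma_{t-k}$, condition on the past at time $t-k$, and use (2). This yields

$$E\{e^{i\lambda\Sigma_{t+1}}\Delta_0(\omega_t)\}=a_t\,\Lambda\Delta_0+O(k\lambda^{5/4}+n^{-2}).$$

Because $\lambda=O(1/n)$, these errors sum to $o(1)$. The first $k$ terms contribute $O(k\lambda^{1/2})$. Summing (24) therefore gives

$$a_t=1-\frac{\gamma s}{n}\sum_{j<t}a_j+o(1),\qquad\text{uniformly in }t\le n.$$

By the discrete Gronwall inequality, $a_n=(1-\gamma s/n)^n+o(1)$. This is the first half of (22).

*Step 4: The denominator.* Let $b=b_n(\log n)^{1/4}$. Use the moment bound for $t<k$, and for $t\ge k$ apply (2) to a Lipschitz majorant of $I(w>b)$. With Theorem 1, this gives

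$$\Pr\Big(\max_{t<n}W_t>b\Big)\le Ckb^{-3/4}+nP_\Lambda(W>b/e)+o(1)\to0 .$$

So we may replace $W_t$ by $\varphi(\omega_t)$, where $\varphi=\min(w,b)$. We have $\|\varphi\|\le2b$. By Lemma 4 and (15), $\Lambda\varphi\sim N(\log n)$ and

$$n\Lambda\varphi^2=2n\int_0^bwP_\Lambda(W>w)\,dw\le Cnb\,m(\log b)\le Cb^2 .$$

Let $\bar\varphi=\varphi-\Lambda\varphi$. By (2), $\sum_{t<n}E\bar\varphi^2(\omega_t)\le Cb^2$. Expand $E\{\sum_{t<n}\bar\varphi(\omega_t)\}^2$. Pairs of times at most $k$ apart contribute at most $Ckb^2$ in total. Each other pair contributes at most $Cb^2n^{-2}$, again by (2). The second moment is thus $O\{b_n^2(\log n)^{3/2}\}$. By (14), this is negligible compared with

$$\{nN(\log n)\}^2\sim b_n^2(\log n/\log_2\log n)^2.$$

The second half of (22) follows from Chebyshev's inequality. ∎

*Remark 3.* The periodic factor $\Theta$ cancels between numerator and denominator. The limit law depends only on the free walk and on $f$, and not on the behavior of the chain at small weights.

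## 7. REVERSIBLE PROPOSALS WITHOUT THE MULTIPLIER

We now take $\alpha=1$, $V\equiv1$, and $T$ reversible with invariant law $g$. Assumption c fails, and this is the case in which LLW found that the weights diverge.

**Theorem 3.** Suppose that assumption a holds, $\alpha=1$, $V\equiv1$, and $T$ is reversible. Then, from any starting point, $\sqrt n(\hat\mu_n-\mu)$ converges in distribution to a normal law with mean 0. Its variance is that of ordinary importance sampling along the chain $T$, namely the asymptotic variance of $\bar f\pi/g$ under $T$.

*Proof.* Here $h=g/\pi$ and $r(x,z)=h(x)/h(z)$. Put $Z_t=W_th(X_t)$. A proposal $z$ is accepted with probability $Z/\{Z+h(z)\}$, and $Z$ then becomes $Z+h(z)$. After a rejection, $Z$ becomes $Z\{Z+h(z)\}/h(z)$. Hence $Z_t$ increases, and $Z_t\ge c_2(t+1)$ for some $c_2>0$.

*Step 1: The rejection times.* Let $\tau_k$ be the time just after the $k$th rejection, let $\mathcal F_k$ be the past at that time, and let $\zeta_k=\log Z_{\tau_k}$. Let $\zeta_k+\eta_k$ be the value of $\log Z$ just before the next rejection.

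Along any given sequence of proposals, the acceptance probabilities telescope to the ratio of the initial to the final value of $Z$. The increments of $Z$ at acceptances are bounded. Therefore, for some $c_3>0$,

$$c_3e^{-a}\le\Pr(\eta_k\ge a\mid\mathcal F_k)\le e^{-a}\qquad(a\ge0).$$

So there are infinitely many rejections, and $\zeta_{k+1}=2(\zeta_k+\eta_k)+O(1)$. It follows that $\zeta=\lim2^{-k}\zeta_k$ exists almost surely, and

$$D_k:=2^k\zeta-\zeta_k=\sum_{j\ge0}2^{-j}\eta_{k+j}+O(1).$$

Thus $D_k\ge\eta_k-C$ and $E(|D_k|\mid\mathcal F_k)\le C$. Since $\zeta_k\to\infty$, we have $\zeta>0$.

Given $\mathcal F_k$, an atom of $D_k$ above $2C$ has mass at most $1/2$. An atom at or below $2C$ has mass at most $1-\Pr(\eta_k>3C\mid\mathcal F_k)$. So for each $a$, $\Pr(\zeta=a\mid\mathcal F_k)$ is bounded away from 1. By Lévy's 0–1 law, $\zeta$ has no atoms.

*Step 2: The weights are eventually flat.* Fix $K$, and let $k$ satisfy $\tau_k\le n<\tau_{k+1}$. On the event $Z_n\le Kn$ we have $\log Z_n=\log n+O(1)$ and $\zeta_k\le\log Z_n\le\zeta_k+\eta_k$. Hence

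$$|2^k\zeta-\log n|\le2|D_k|+C_K.\tag{25}$$

Also $\zeta_k\le\log Z_n\le\zeta_{k+1}$. So on this event, outside a set of vanishing probability, $2^k\zeta/\log n\in[1/4,4]$.

Restrict $\zeta$ to a compact subinterval of $(0,\infty)$, at an arbitrarily small cost in probability. Then $k$ lies in a deterministic set of bounded size whose elements tend to infinity with $n$. For each $k$ in that set, (25) has vanishing probability, because the $D_k$ are tight and $\zeta$ has a continuous distribution function. Thus $Z_n/n\to\infty$ in probability.

If $Z_{\lfloor\epsilon n\rfloor}\ge Kn$, then a rejection between times $\epsilon n$ and $n$ has probability at most $C/K$. In the absence of one, $Z$ grows by a factor of at most $1+C/K$. Hence, for each $\epsilon\in(0,1)$,

$$Z_{\lfloor\epsilon n\rfloor}/Z_n\to1\quad\text{in probability.}\tag{26}$$

*Step 3: The limit.* Let $g(\varphi)=0$, write $\varphi=\hat\varphi-T\hat\varphi$, and put $s_j=\sum_{t<j}\varphi(X_t)$. Let $X'_{t+1}$ be the proposal made at time $t$. Then $s_j$ differs from the martingale $\sum_{t<j}\{\hat\varphi(X'_{t+1})-T\hat\varphi(X_t)\}$ by at most a constant times one plus the number of rejections. The expected number of rejections up to time $n$ is $O(\log n)$.

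It follows that the empirical law of the states tends to $g$ in probability. By the martingale central limit theorem, $s_n/\sqrt n$ then has the same normal limit as under $T$. By Doob's inequality, $E\max_{j\le n}|s_j|\le C\sqrt n$. Summation by parts gives

$$\Big|\sum_{t<n}\frac{Z_t}{Z_n}\varphi(X_t)-s_n\Big|\le\max_{j\le\epsilon n}|s_j|+\Big(1-\frac{Z_{\lfloor\epsilon n\rfloor}}{Z_n}\Big)\max_{j\le n}|s_j| .$$

By (26), and because $\epsilon$ is arbitrary, the left side is $o_P(\sqrt n)$.

Taking $\varphi=\bar f/h$ gives the normal limit for $\sum_{t<n}W_t\bar f(X_t)/(Z_n\sqrt n)$. Taking $\varphi=1/h-1$ gives $\sum_{t<n}W_t/Z_n=n+O_P(\sqrt n)$. The theorem follows. ∎

*Example.* Let $\alpha=1$ and $T(x,z)=\pi(z)$, so that every proposal is an independent draw from the target and $r\equiv1$. Without a multiplier, $\sqrt n(\hat\mu_n-\mu)$ is asymptotically normal with variance $\mathrm{var}_\pi f$. Now add the uniform multiplier with any $0<\delta\le.38$, and start from $W_0=1$. Assumptions a–c hold, so the weights become stable. By Theorem 2, the error for every nonconstant $f$ is then of order $\log\log n/\log n$.

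## 8. DISCUSSION

Under assumptions a–c, the doubling of the normalizing constant in the R-type move leaves the tail index at 1. It also leaves the large weights distributed over the states according to $\pi$, so that both the raw estimate and the population value of the truncated estimate approach the right answer. Its effect is to pass the tail repeatedly through the map $w\mapsto w^2$. This produces the correction in Theorem 1 and the factor $\log_2\log n$ in Theorem 2. Theorem 3 shows that a stationary weight distribution is not in itself a sound design goal. For the pure R-type move with a reversible proposal, the estimate is asymptotically far more accurate if the weights are allowed to diverge.

Several matters are not settled here. We have not computed $\Theta$ or decided when it is constant. We have not treated nonreversible arithmetic increments, multipliers that violate assumption b, weight-dependent control parameters, or infinite state spaces. Finally, $\kappa$ grows only like $\log_2\log w$, so the formulas should not be expected to be numerically accurate at practical run lengths.
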